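# Learning Mixed Equilibria by Forgetting Slowly

Claude

*Autonomous unpublished manuscript*

We study myopic players who forecast their rivals' actions by a weighted average of past play, in finite games with private payoff shocks. With equal weights this is stochastic fictitious play, which fails to learn many mixed equilibria. We show that an equilibrium is robustly stable under *some* system of weights if and only if the derivative of the best-response map has no *real* eigenvalue of one or more. A single rule, which gives weight $1/k$ to the observation made $k$ periods ago, stabilizes every such equilibrium of every game. If the eigenvalue condition holds at all beliefs, behavior under this rule converges to equilibrium with probability one. The rule learns the mixed equilibria of Jordan's game and, with exchangeable shocks, of Shapley's game, from any priors and however small the shocks. *Journal of Economic Literature* Classification Numbers: C72, D83.

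## 1. Introduction

A mixed equilibrium is a convincing prediction only if players can come to play it. Fudenberg and Kreps (1993) proposed the standard account of how this might happen. Players forecast by averaging what they have seen, they respond optimally to their forecasts, and small private shocks, as in Harsanyi (1973), make their actions look random. Fudenberg and Kreps proved that behavior converges in $2\times2$ games with a unique, completely mixed equilibrium, and they asked what happens in larger games. Outside a few special classes, the answer has been largely negative.

This paper shows that much of the failure comes from one detail of the model, the equal weighting of past observations. We keep the rest of the model and consider the *harmonic rule*, under which the weight of an observation is inversely proportional to its age. The rule makes no reference to payoffs and has no parameter to tune. There are three main results.

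(1) We determine which equilibria can be learned by averaging, for any number of players and actions. Fictitious play needs every eigenvalue of the best-response derivative to have real part below one. The harmonic rule needs only that no eigenvalue lie on the half-line $[1,\infty)$. When an eigenvalue does lie there, no averaging rule makes the equilibrium robustly stable, not even a rule designed for the game at hand.

(2) The same test governs global convergence. In every game, almost surely, either behavior under the harmonic rule converges to equilibrium or beliefs have a limit point at which the test fails. As a consequence, if a game has a unique equilibrium for every distribution of shocks, then that equilibrium is always learned with probability one.

(3) In two-player games, long-run play under the harmonic rule is described by a correlated equilibrium. This yields convergence with probability one in rock–scissors–paper games, including Shapley's (1964) counterexample.

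Section 2 sets out the model, and Section 3 reviews what is known about fictitious play and its variants. Sections 4, 5, and 6 prove the three results in turn. The estimate on which they rest is proved in the Appendix.

The results are asymptotic, and learning under the harmonic rule can be very slow. We also take myopia as given, and we assume that all actions are observed.

## 2. Formulation

### The Augmented Game

Players $i=1,\dots,I$ have finite action sets $A^i$ and meet at dates $t=1,2,\dots$. The payoff to $i$ from the profile $a\in A=\prod_iA^i$ is $v^i(a)+e^i_t(a^i)$. The shock vector $e_t^i$ is seen by $i$ alone, before she acts. Shocks are independent across players and i.i.d. over time. They need not have mean zero or bounded support. The payoffs $v$ together with the shock distributions make up an *augmented game*.

We call the vector $y^i\in\mathbb R^{A^i}$ of $i$'s expected payoffs, net of shocks, her *scores*. Let $C^i(y^i)$ be the distribution of the action that maximizes $y^i+e^i$.

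*Assumption 2.1.* Each $e^i$ has a density, and each $C^i$ is continuously differentiable.

This covers logit shocks, normal shocks, and all smooth densities with compact support.

Put $n=\sum_i|A^i|$ and $C=(C^1,\dots,C^I)$. Let $V(a)\in\mathbb R^n$ have coordinates $v^i(b,a^{-i})$, for $b\in A^i$ and $i=1,\dots,I$. Extend $V$ to mixed profiles by taking expectations, and let $Y$ be the convex hull of $V(A)$. Define
$$\beta=C\circ V,\qquad \Phi=V\circ C:\mathbb R^n\to Y .$$
Thus $\beta$ is the best-response map on mixed profiles, and $\Phi(y)$ gives the true expected payoffs when everyone acts on the scores $y$.

A *Nash distribution* is a fixed point $\alpha_*$ of $\beta$. Nash distributions correspond one-to-one to fixed points $y_*=V(\alpha_*)$ of $\Phi$. The derivatives $D\beta(\alpha_*)$ and $D\Phi(y_*)$ are products of the same two linear maps in opposite orders, so they have the same nonzero eigenvalues. Norms are Euclidean throughout.

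### Averaging Rules

DEFINITION. An *averaging rule* is an array of weights $\lambda_{t,s}\ge0$, $0\le s<t$, such that $\sum_s\lambda_{t,s}=1$ and $\max_s\lambda_{t,s}\to0$ as $t\to\infty$.

At date $t$, each player puts weight $\lambda_{t,0}$ on her prior and weight $\lambda_{t,s}$ on the joint action of her rivals at date $s$. Priors are arbitrary, and $y_0$ denotes the scores they induce. Scores and behavior are then
$$y_t=\lambda_{t,0}y_0+\sum_{s=1}^{t-1}\lambda_{t,s}V(a_s)+\varepsilon_t,\qquad \alpha_t=C(y_t).\tag{2.1}$$
The *error* $\varepsilon_t$ may be any function of the history $\zeta_t=(a_1,\dots,a_{t-1})$. It allows for inexact averaging and inexact evaluation of payoffs. We say that errors *vanish* if $\varepsilon_t\to0$ almost surely, which includes the exact model $\varepsilon_t\equiv0$. We write $\mathbf P(\cdot\mid\zeta_t)$ for the law of play started from $\zeta_t$.

The vectors $\xi_s=V(a_s)-\Phi(y_s)$ are bounded martingale differences. With $N_t=\sum_{s=1}^{t-1}\lambda_{t,s}\xi_s$, Eq. (2.1) becomes
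$$y_t=\lambda_{t,0}y_0+\sum_{s=1}^{t-1}\lambda_{t,s}\Phi(y_s)+N_t+\varepsilon_t.\tag{2.2}$$

DEFINITION. The *power-law rule* with exponent $d\in[0,1]$ and prior weight $W_1>0$ is
$$\lambda_{t,0}=\frac{W_1}{W_t},\qquad \lambda_{t,s}=\frac{(t-s)^{-d}}{W_t}\quad(1\le s<t),\qquad W_t=W_1+\sum_{k=1}^{t-1}k^{-d}.$$
The case $d=0$ is fictitious play. The case $d=1$ is the *harmonic rule*.

Power laws are a standard description of human forgetting (Anderson and Schooler, 1991). The harmonic rule does not require the players to have identical memories. If player $i$ uses weights asymptotic to $c^i/k$ for some $c^i>0$, the discrepancy is a vanishing error.

Under a power-law rule, $\lambda_{t,s}$ decreases in $t$ for $t>s$. With the convention $\lambda_{t,t}=0$, we also have
$$\sum_s|\lambda_{t+1,s}-\lambda_{t,s}|=\frac2{W_{t+1}},\qquad \kappa_t:=\frac{\max\{W_1,t^{1-d}\}}{W_t}\longrightarrow1-d.\tag{2.3}$$

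LEMMA 2.2. *Fix a power-law rule with $d>1/2$ and a number $\delta>0$. Then $\mathbf P(\sup_{t\ge T}|N_t|>\delta)\to0$ as $T\to\infty$, uniformly over martingale difference sequences bounded by the diameter of $Y$. In particular, $N_t\to0$ almost surely.*

*Proof.* Since $W_t\ge\log t$ and $\sum k^{-2d}<\infty$, we have $\sum_s\lambda_{t,s}^2=O((\log t)^{-2})$. The Azuma–Hoeffding inequality, applied to each coordinate, gives $\mathbf P(|N_t|>\delta)\le2n\exp(-c\,\delta^2(\log t)^2)$ for some $c>0$. These bounds are summable. ∎

## 3. Fictitious Play and Its Variants

With equal weights, beliefs track the differential equation $\dot\alpha=\beta(\alpha)-\alpha$. A Nash distribution is locally stable if all eigenvalues of $D\beta(\alpha_*)$ have real part below one. Under nondegeneracy conditions, it is the limit with probability zero if some real part exceeds one (Benaïm and Hirsch, 1999). Global convergence is known in special classes, among them zero-sum and potential games (Hofbauer and Sandholm, 2002).

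This test is severe when shocks are small. Suppose that logit shocks of scale $\sigma\to0$ purify a regular, completely mixed equilibrium. Then $\sigma D\beta(\alpha_*)$ tends to a nonsingular matrix $J_0$. Its trace is zero, because no player responds to her own play. The test can therefore hold for all small $\sigma$ only if every eigenvalue of $J_0$ is purely imaginary. With three players and two actions each, this never happens. Ellison and Fudenberg (2000) and Hofbauer and Hopkins (2005) study the two-player case. Hart and Mas-Colell (2003) show that the failure near Jordan's (1993) three-player matching pennies extends to all uncoupled differential equations on mixed profiles.

Several variants have been examined. Mild geometric discounting of the past leads to the same differential equation (Benaïm *et al.*, 2009). Leslie and Collins (2003) obtain convergence in Shapley's and Jordan's examples by making the players learn on different time scales. Shamma and Arslan (2005) stabilize equilibria by trend extrapolation with suitably chosen gains. Toonsi and Shamma (2023) show that higher-order gradient rules can be designed to stabilize a given mixed equilibrium, but that each such rule fails in some rescaling of Jordan's game. Random search and testing reach equilibrium in general or generic games (Foster and Young, 2003; Germano and Lugosi, 2007), but they give up averaging as the way beliefs are formed.

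Two earlier ideas are close to ours. Lubashevsky and Kanemoto (2010) introduce power-law memory into reinforcement learning and study its mean-field dynamics in rock–scissors–paper. Matignon (1996) shows that for linear fractional differential equations the unstable eigenvalues fill a sector, which narrows as the order falls. One may view the half-line below as the limit of that sector. Our results concern the nonlinear stochastic process and do not use the linear theory.

## 4. Local Stability

DEFINITION. A score vector $y$ is *self-reinforcing* if $D\Phi(y)$ has a real eigenvalue $\mu\ge1$.

At such a point, some small change in expectations produces, to first order, a change in outcomes that has exactly the same direction and is at least as large. The self-reinforcing points form a closed set.

Fudenberg and Kreps show that suitably chosen small errors can make any equilibrium locally stable. A discriminating notion of stability should therefore hold for all small errors.

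DEFINITION. A Nash distribution $\alpha_*$ is *robustly stable* under an averaging rule if there are $K$ and $\bar\delta>0$ with the following property. For every specification of errors bounded by $\bar\delta$ and every $\eta>0$, there is a history $\zeta_T$ such that
$$\mathbf P\Big(\limsup_t|\alpha_t-\alpha_*|\le K\limsup_t|\varepsilon_t|\ \Big|\ \zeta_T\Big)>1-\eta .$$

With zero errors, this is local stability in the sense of Fudenberg and Kreps. If shocks have full support, every finite history can occur, so behavior then converges to $\alpha_*$ with positive probability from the first date.

PROPOSITION 4.1. *For any Nash distribution $\alpha_*$ of any augmented game, and any priors, the following are equivalent.*

*(a) $\alpha_*$ is robustly stable under some averaging rule.*

*(b) $D\beta(\alpha_*)$ has no real eigenvalue $\mu\ge1$.*

*(c) $\alpha_*$ is robustly stable under the harmonic rule, and under every power-law rule with exponent sufficiently close to one.*

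For small logit shocks, (b) holds whenever $J_0$ has no eigenvalue in $[0,\infty)$. Unlike the requirement of a purely imaginary spectrum, this is an open condition for any number of players.

### The Intuition for the Proof

Under the harmonic rule, the last $t^\theta$ observations carry weight close to $\theta$. Suppose that behavior is nearly constant over stretches of this length. Then
$$y_t\approx\theta\,\Phi(y_t)+(1-\theta)\hat y_t,$$
where $\hat y_t$ averages the older observations. This is the equation of Harsanyi's (1975) tracing procedure, with $\hat y_t$ as the prior.

If $I-\theta D\Phi$ is invertible, $y_t$ can move only as fast as $\hat y_t$ does, and $\hat y_t$ moves slowly. Behavior is therefore nearly constant over somewhat longer stretches, and the argument can be repeated with a larger $\theta$. At $\theta=1$ it gives $y_t\approx\Phi(y_t)$. The only possible obstacle is a $\theta\in(0,1]$ at which $I-\theta D\Phi$ is singular, that is, a real eigenvalue $1/\theta\ge1$.

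The first of the two deterministic lemmas below makes this precise, and the second applies it near an equilibrium. Both are proved in the Appendix.

LEMMA 4.2. *Let $Z\subset\mathbb R^n$ be a compact set with no self-reinforcing point, and let $\bar M>0$. There is a constant $K_0$, and for each $\eta>0$ there is a $\kappa>0$, such that the following holds for every power-law rule and every date $t$ with $\kappa_t\le\kappa$.*

*Let $0<M\le\bar M$, and let the vectors $x_1,\dots,x_t$ and $y_s$, $t/2\le s\le t$, lie within $M$ of a point $\bar y$. Suppose that for $t/2\le s\le t$,*
$$y_s\in Z,\qquad x_s=\Phi(y_s),\qquad \Big|y_s-\bar y-\sum_{q=1}^{s-1}\lambda_{s,q}(x_q-\bar y)\Big|\le\delta .$$
*Then $|y_t-\Phi(y_t)|\le\eta M+K_0\delta$.*

LEMMA 4.3. *Let $y_*$ be a fixed point of $\Phi$ that is not self-reinforcing. There are $d_0\in(1/2,1)$ and positive constants $\rho,\delta_0,K_1$ such that the following holds for every power-law rule with $d>d_0$. Suppose that*
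$$y_t-y_*=\sum_{s=T}^{t-1}\lambda_{t,s}(\Phi(y_s)-y_*)+f_t\qquad(t\ge T).\tag{4.1}$$

*(a) If $T$ exceeds a date that depends only on $\Phi$, $y_*$, and the rule, and if $|f_t|\le\delta_0$ for all $t\ge T$, then $|y_t-y_*|\le\rho$ for all $t\ge T$.*

*(b) If $|y_t-y_*|\le\rho$ for all large $t$, then $\limsup|y_t-y_*|\le K_1\limsup|f_t|$.*

*Proof of Proposition 4.1.* Clearly (c) implies (a).

*(b) implies (c).* Take $d>d_0$ and $\bar\delta=\delta_0/2$. Consider the process in which actions before date $T$ are drawn independently from $\alpha_*$, and play follows (2.1) from $T$ on. Redefine $\xi_s=V(a_s)-y_*$ for $s<T$, so that the $\xi_s$ are again martingale differences. Then (4.1) holds with
$$f_t=\lambda_{t,0}(y_0-y_*)+N_t+\varepsilon_t .$$
By Lemma 2.2, if $T$ is large then with probability greater than $1-\eta$ we have $N_t\to0$ and $|f_t|\le\delta_0$ for all $t\ge T$. On that event, Lemma 4.3 gives $\limsup|y_t-y_*|\le K_1\limsup|\varepsilon_t|$. The event has conditional probability greater than $1-\eta$ given at least one history $\zeta_T$. Since $C$ is Lipschitz on bounded sets, (c) follows.

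*(a) implies (b).* Suppose that $J=D\Phi(y_*)$ has a real eigenvalue $\mu\ge1$, with unit left eigenvector $u$. Fix an averaging rule and a number $K$. For each small $\delta>0$, we construct errors of norm $\delta$ under which the event $\{\limsup|\alpha_t-\alpha_*|\le K\delta\}$ has probability zero after every history.

Write $\Phi(y)=y_*+J(y-y_*)+\psi(y)$ and $z_t=u\cdot(y_t-y_*)$. By (2.2),
$$z_t=\mu\sum_{s=1}^{t-1}\lambda_{t,s}z_s+u\cdot\varepsilon_t+f_t,\qquad f_t=u\cdot\Big[\lambda_{t,0}(y_0-y_*)+N_t+\sum_{s=1}^{t-1}\lambda_{t,s}\psi(y_s)\Big].$$
Solving this recursion forward from a date $T$ gives
$$z_t=F_{t,T}+\sum_{s=T}^tG_{t,s}(u\cdot\varepsilon_s+f_s),$$
where the coefficients $G_{t,s}\ge0$ are deterministic and $F_{t,T}$ is a function of $z_1,\dots,z_{T-1}$.

The sums $g_{t,T}=\sum_{s=T}^tG_{t,s}$ satisfy $g_{t,T}=1+\mu\sum_{s=T}^{t-1}\lambda_{t,s}g_{s,T}$. The weight on any finite set of dates tends to zero, so $\liminf_tg_{t,T}\ge1+\liminf_tg_{t,T}$. Hence $g_{t,T}\to\infty$.

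We may therefore divide time into consecutive deterministic blocks $[T_j,t_j]$ with $g_{t_j,T_j}\ge j$. On block $j$, set $\varepsilon_t=\delta u$ if $F_{t_j,T_j}\ge0$ and $\varepsilon_t=-\delta u$ otherwise. Then
$$\frac{|z_{t_j}|}{j}\ \ge\ \delta-\sum_{s=T_j}^{t_j}\frac{G_{t_j,s}}{g_{t_j,T_j}}\,|f_s| .\tag{4.2}$$

Condition on any history. Since $\sum_s\lambda_{t,s}^2\le\max_s\lambda_{t,s}\to0$, we have $\mathbf E|N_t|\to0$. Let $E_m$ be the event that $|\alpha_t-\alpha_*|\le(K+1)\delta$ for all $t\ge m$. Recall that $\Phi(y_s)=V(\alpha_s)$. On $E_m$, Eq. (2.2) therefore gives $|y_t-N_t-y_*|\le K'\delta$ for all $t$ beyond a deterministic date, where $K'$ depends only on $K$ and $V$.

Take $\delta$ so small that $|\psi(y)|\le\delta/2$ whenever $|y-y_*|\le K'\delta$. As $\psi$ is Lipschitz on bounded sets, $|\psi(y_t)|\le\delta/2+O(|N_t|)$ on $E_m$ for these $t$. Consequently,
$$\limsup_t\mathbf E\big[|f_t|\,1_{E_m}\big]\le\tfrac\delta2\,\mathbf P(E_m).$$
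Now integrate (4.2) over $E_m$ and let $j\to\infty$. The $z_t$ are uniformly bounded, so $0\ge(\delta/2)\mathbf P(E_m)$. Thus every $E_m$ is null. ∎

### A Game That Averaging Cannot Learn

Uniqueness of equilibrium does not imply condition (b). Let three players choose $a^i=\pm1$, with payoffs $a^1(a^2-2a^3)$, $a^2(a^1-2a^3)$, and $a^3a^1/9$. Let $m$ be the vector of mean actions.

In an equilibrium, $m^1>0$ would force $m^3=1$ and then $m^1=-1$. The case $m^1<0$ is symmetric, so $m^1=0$. Player 1's indifference gives $m^2=2m^3$, and player 2's optimality then gives $m=0$.

With logit shocks of scale $\sigma$, Nash distributions solve
$$\sigma\operatorname{artanh}m=\begin{pmatrix}0&1&-2\\1&0&-2\\1/9&0&0\end{pmatrix}m .$$
The matrix has eigenvalues $-1$, $1/3$, and $2/3$. For small $\sigma$, every solution is near zero, and so equals zero because the matrix is invertible. At that point $D\beta$ has the eigenvalue $2/(3\sigma)>1$. No averaging rule makes the unique equilibrium robustly stable.

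## 5. Global Convergence

The proof of Lemma 4.2 uses no Lyapunov function. It needs only that the eigenvalue test hold at the points visited, and for this reason it has global consequences.

PROPOSITION 5.1. *Take any augmented game, any priors, and vanishing errors.*

*(a) Under the harmonic rule, almost surely, either $\alpha_t$ converges to a Nash distribution or $y_t$ has a self-reinforcing limit point.*

*(b) If no point of $Y$ is self-reinforcing, there is a unique Nash distribution $\alpha_*$, and $\alpha_t\to\alpha_*$ almost surely. This holds under the harmonic rule and under every power-law rule with exponent sufficiently close to one.*

*Proof.* Fix a path along which $N_t\to0$ and $\varepsilon_t\to0$, and fix any $\bar y\in Y$. All limit points of $y_t$ lie in $Y$. By (2.2),
$$y_t-\bar y-\sum_{s=1}^{t-1}\lambda_{t,s}(\Phi(y_s)-\bar y)\to0.\tag{5.1}$$

(a) Suppose that no limit point is self-reinforcing. Then $y_t$ eventually stays in a compact set $Z$ with no self-reinforcing point. Since $\kappa_t\to0$, we may apply Lemma 4.2, with $M=\bar M$ a bound on the diameter of $Z\cup Y$ and with $\eta$ arbitrarily small. This gives $y_t-\Phi(y_t)\to0$.

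Every limit point is thus a fixed point of $\Phi$, and it is an isolated one because $I-D\Phi$ is invertible there. By (2.1) and (2.3), $y_{t+1}-y_t\to0$, so the set of limit points is connected. It is therefore a single point.

(b) All fixed points lie in $Y$. At each of them, $\det(I-\theta D\Phi)\ne0$ for all $\theta\in[0,1]$, so $\det(I-D\Phi)>0$. Since $\Phi$ is bounded, $I-\Phi$ has degree one on a large ball. Hence there is exactly one fixed point $y_*$. (This is the uniqueness argument of Kellogg, 1976.)

Let $Z$ be a compact neighborhood of $Y$ with no self-reinforcing point, let $\bar M$ be its diameter, and take $\rho$ and $d_0$ from Lemma 4.3. By compactness, there is an $\eta>0$ such that $y\in Z$ and $|y-\Phi(y)|\le2\eta\bar M$ imply $|y-y_*|\le\rho$. Take the corresponding $\kappa$ from Lemma 4.2, and let $d>\max\{d_0,1-\kappa\}$.

By (2.3), (5.1), and Lemma 4.2, $|y_t-y_*|\le\rho$ for all large $t$. Equation (4.1) holds with $T=1$ and $f_t\to0$, so Lemma 4.3(b) gives $y_t\to y_*$. ∎

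### Games That Are Learned under All Shocks

Fudenberg and Kreps observe that every augmented version of their $2\times2$ games has a unique Nash distribution. Under the harmonic rule, this property alone guarantees convergence, in games of any size.

Let $B$ be the matrix with one column $1_b-1_{b'}\in\mathbb R^n$ for each unordered pair $\{b,b'\}$ of actions of the same player. Put
$$H(\alpha)=B^{\mathsf T}DV(\alpha)B .$$
An entry of $H(\alpha)$ records how one player's gain from switching between two actions changes when another player switches between two actions. Entries for two pairs of the same player are zero.

PROPOSITION 5.2. *For a finite game, the following are equivalent.*

*(a) Every augmented version has a unique Nash distribution.*

*(b) For every mixed profile $\alpha$, all principal minors of $-H(\alpha)$ are nonnegative.*

*If they hold, then in every augmented version, from any priors and with vanishing errors, behavior under the harmonic rule converges almost surely to the Nash distribution.*

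The link between principal minors and uniqueness is in the tradition of Gale and Nikaido (1965). The new assertion is convergence.

*Proof.* The map $C^i$ is the gradient of $y^i\mapsto\mathbf E[\max(y^i+e^i)-\max e^i]$. Its derivative is symmetric, with nonpositive off-diagonal entries and zero row sums. Hence $DC(y)=BQB^{\mathsf T}$ for a nonnegative diagonal matrix $Q$.

Write $H=H(C(y))$, and let a subscript $F$ denote the principal submatrix on a set $F$ of pairs. Then
$$\det(I-\theta D\Phi(y))=\det(I-\theta HQ)=\sum_F\theta^{|F|}\det(Q_F)\det(-H_F),\tag{5.2}$$
where the empty set contributes one. Under (b), this is positive for all $\theta\ge0$. No point is then self-reinforcing, and Proposition 5.1(b) gives both (a) and convergence.

Conversely, suppose that $\det(-H_F(\alpha))<0$. By continuity we may take $\alpha$ completely mixed. Put $y=V(\alpha)$ and fix $q>0$. We choose the law of $y^i+e^i$ as a finite mixture of smooth, compactly supported densities.

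For each pair $\{b,b'\}\in F$ belonging to $i$, take a component of small mass, supported where both $b$ and $b'$ are strictly better than all other actions. It affects only the entry of $Q$ for that pair. That entry is the component's mass times the density at zero of the difference between the two coordinates, and we choose this density so that the entry equals $q$. Place the remaining mass where a single action is strictly best, in amounts that make $C^i(y^i)=\alpha^i$.

Now $y$ is a fixed point of $\Phi$, and $Q$ has entries $q$ on $F$ and zero elsewhere. For large $q$, (5.2) gives $\det(I-D\Phi(y))<0$. Since $I-\Phi$ has degree one, there is another fixed point. ∎

Condition (b) holds in the following cases.

(1) *Jordan's game, with any rescaling of payoffs.* Each of three players responds to the next, and the product of the three interactions is negative. The only nonzero principal minor of $-H$ is its determinant, which is positive. The same is true of such a cycle of any length. The cycles of length two include the games of Fudenberg and Kreps.

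(2) *Games in which $H+H^{\mathsf T}$ is always negative semidefinite.* These include two-player zero-sum games and networks of them.

(3) *All two-player games near a generic zero-sum game.* A principal minor vanishes identically unless $F$ selects linearly independent columns of $B$, equally many for each player. At a zero-sum game, each remaining minor is the square of a nonzero polynomial in the payoffs. These minors are therefore generically positive, and they stay positive nearby.

## 6. Two-Player Games and Shapley's Example

Shapley's game violates condition (b) of Proposition 5.2, so a further idea is needed. The idea is that a harmonic average of the past is, for most dates, close to the corresponding average of the future. Persistent cycling in one direction is incompatible with this symmetry.

With two players, $\Phi(y)=(\Phi^1(y^2),\Phi^2(y^1))$.

DEFINITION. A *correlated equilibrium* of the augmented game is the law of a random pair $(\tilde y^1,\tilde y^2)$ such that $\mathbf E[\Phi^i(\tilde y^{-i})\mid\tilde y^i]=\tilde y^i$ for $i=1,2$.

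In words, a device that is independent of the shocks privately tells each player her scores, and those scores are correct given what she has been told. The point mass at a fixed point of $\Phi$ is an example.

Draw an ordered pair $(t,s)$ of distinct dates no later than $T$, with probability proportional to $1/|t-s|$. Let $\Gamma_T$ be the resulting distribution of $(y^1_t,y^2_s)$ along the realized path.

PROPOSITION 6.1. *Take any two-player augmented game, the harmonic rule, any priors, and vanishing errors.*

*(a) Almost surely, every weak limit point of $\Gamma_T$ is a correlated equilibrium.*

*(b) If the only correlated equilibrium is the point mass at $y_*=V(\alpha_*)$, then $T^{-1}\sum_{t\le T}|\alpha_t-\alpha_*|\to0$ almost surely. If in addition $y_*$ is not self-reinforcing, then $\alpha_t\to\alpha_*$ almost surely.*

Calibrated forecasts are known to lead to correlated equilibrium (Foster and Vohra, 1997). So do algorithms that combine learners on many time scales (Dagan *et al.*, 2024; Peng and Rubinstein, 2024). Here the forecast is a fixed linear average, and the correlation is between the two players' behavior at different dates.

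*Proof.* We use Hilbert's inequality (Hardy *et al.*, 1952): for finite real sequences $p$ and $q$,
$$\Big|\sum_{s\ne t}\frac{p_tq_s}{t-s}\Big|\le\pi\Big(\sum_tp_t^2\Big)^{1/2}\Big(\sum_sq_s^2\Big)^{1/2}.$$
Fix a path along which $N_t\to0$ and $\varepsilon_t\to0$. The $y_t$ are then bounded. Put $h_t=\sum_{k<t}1/k$. The normalizing constant of $\Gamma_T$ is $2\sum_{t\le T}h_t\sim2T\log T$.

(a) Multiplying (2.2) by $W_t$ gives
$$\sum_{s<t}\frac{\Phi(y_s)-y_t}{t-s}=W_1(y_t-y_0)-W_t(N_t+\varepsilon_t)=o(\log t).\tag{6.1}$$
Let $\varphi:\mathbb R^{A^1}\to\mathbb R^{A^1}$ be continuous, and put $\Delta_{t,s}=\varphi(y^1_t)\cdot(\Phi^1(y^2_s)-y^1_t)$. Summing over dates up to $T$,
$$\sum_{s\ne t}\frac{\Delta_{t,s}}{|t-s|}=2\sum_{s<t}\frac{\Delta_{t,s}}{t-s}-\sum_{s\ne t}\frac{\Delta_{t,s}}{t-s}.$$
The first sum on the right is $o(T\log T)$ by (6.1). The second is $O(T)$ by Hilbert's inequality, because $\Delta_{t,s}$ is a finite sum of products of a bounded function of $t$ and a bounded function of $s$.

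Thus $\varphi(\tilde y^1)\cdot(\Phi^1(\tilde y^2)-\tilde y^1)$ has mean zero under every limit of $\Gamma_T$, for every $\varphi$. This is player 1's condition. The argument for player 2 is the same.

(b) By (a), $\Gamma_T$ converges to the point mass at $y_*$. In either coordinate, date $t$ is drawn with probability
$$\frac{h_t+h_{T-t+1}}{2\sum_{s\le T}h_s}\ge\frac{h_T}{2Th_T}=\frac1{2T}.$$
Hence $T^{-1}\sum_{t\le T}|y_t-y_*|\to0$, which gives the first claim.

For the second, put $m_t=\sum_{s=1}^{t-1}\lambda_{t,s}|\Phi(y_s)-y_*|$. Exchanging the order of summation,
$$\sum_{t=T+1}^{2T}m_t\le\frac{W_{2T}}{W_T}\sum_{s<2T}|\Phi(y_s)-y_*|=o(T).$$
So there are arbitrarily large $T$ with $m_T\le\delta_0/2$. Since $\lambda_{t,s}$ decreases in $t$, the dates before $T$ contribute at most $m_T$ to $f_t$ in (4.1), at every $t\ge T$. For a sufficiently large such $T$, we thus have $|f_t|\le\delta_0$ for all $t\ge T$, and $f_t\to0$. Lemma 4.3 gives $y_t\to y_*$. ∎

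### Rock–Scissors–Paper

Consider rock–scissors–paper in which a win pays $1$, a loss pays $0$, and a tie pays $\tau\in[0,1]$. The game is constant-sum when $\tau=1/2$, and it is Shapley's game when $\tau=0$.

PROPOSITION 6.2. *Suppose that each player's shock density is positive and invariant under permutations of the three actions. Under the harmonic rule, from any priors and with vanishing errors, each player's behavior converges almost surely to $(\frac13,\frac13,\frac13)$.*

*Proof.* Let $S_{bb'}=1$ if $b$ beats $b'$, and $0$ otherwise. Each player's payoff matrix is $U=\tau I+S$. Put $R=S-S^{\mathsf T}$. On the plane $P$ of vectors whose coordinates sum to zero, $R$ is $\sqrt3$ times a quarter turn, and
$$U=(\tau-\tfrac12)I+\tfrac12R .$$
So for nonzero $p\in P$, the angle between $Up$ and $Rp$ is at most $30^\circ$.

By symmetry and positivity of the density, the coordinates of $C^i(y^i)$ are ordered exactly as those of $y^i$ are, ties included. If $y^i$ is not constant, the projections of $y^i$ and $C^i(y^i)$ on $P$ therefore lie in the same open $60^\circ$ sector or on the same ray. Adding the two angles, we obtain
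$$C^i(Uq)\cdot Rq>0\quad\text{for every nonuniform mixed action }q.\tag{6.2}$$

Take a correlated equilibrium, and put $X^i=C^i(\tilde y^i)$ and $q^i=\mathbf E[X^{-i}\mid\tilde y^i]$. Then $\tilde y^i=Uq^i$. Since $R$ is skew-symmetric,
$$0=\mathbf E[X^1\cdot RX^2+X^2\cdot RX^1]=\sum_{i=1,2}\mathbf E[C^i(Uq^i)\cdot Rq^i].$$
By (6.2), both $q^i$ are uniform almost surely. The correlated equilibrium is therefore unique.

At $y_*$, symmetry makes $DC^i$ act on $P$ as a scalar $\gamma_i\ge0$. The eigenvalues of $D\beta(\alpha_*)$ are then
$$\pm\sqrt{\gamma_1\gamma_2}\,\Big(\tau-\tfrac12\pm\tfrac{\sqrt3}{2}\,\mathrm i\Big).\tag{6.3}$$
None lies in $[1,\infty)$, so Proposition 6.1(b) applies. ∎

With logit shocks of scale $\sigma$, we have $\gamma_i=1/(3\sigma)$. By (6.3), fictitious play is unstable whenever $\sigma<|\tau-\frac12|/3$. The harmonic rule converges for every $\sigma>0$.

### What Remains Open

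The necessity half of Proposition 4.1 concerns robust stability. We have not shown that the error-free process converges to a self-reinforcing equilibrium with probability zero. Nor do we know whether the harmonic rule converges globally in all potential games, where self-reinforcing points are common. Finally, we have not sought good rates. Sampling noise under the harmonic rule dies out only logarithmically, and our bound on how far the exponent can be lowered is crude.

## Appendix: Proofs Omitted in the Text

*Proof of Lemma 4.2.* The matrices $I-\theta D\Phi(y)$ are invertible for $(\theta,y)$ in the compact set $[0,1]\times Z$, and $D\Phi$ is uniformly continuous on bounded sets. So there are $L\ge1$, $c\in(0,1]$, and $r>0$ such that $\Phi$ is $L$-Lipschitz on $Z$ and
$$|y-y'-\theta(\Phi(y)-\Phi(y'))|\ge c\,|y-y'|\tag{A.1}$$
for all $\theta\in[0,1]$ and all $y,y'\in Z$ with $|y-y'|\le r$. Put
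$$\Lambda=(L/c)\max\{1,2\bar M/r\},$$
and let $\kappa\le1/(8\Lambda)$. Translate so that $\bar y=0$, and set $x_s=0$ for $s\le0$.

*Step 1: Freezing the weights.* Let $p_k=k^{-d}/W_t$ for $1\le k<t$, and $p_k=0$ for $k\ge t$. The $p_k$ are nonincreasing, $kp_k\le\kappa$, and $1-\kappa\le\sum_kp_k\le1$. For $t/2\le s\le t$,
$$\sum_kp_kx_{s-k}=\frac{W_s}{W_t}\sum_{q=1}^{s-1}\lambda_{s,q}x_q,\qquad 0\le1-\frac{W_s}{W_t}\le(t-s)p_s\le\kappa .$$
Hence for these $s$,
$$y_s=\sum_kp_kx_{s-k}+f_s,\qquad|f_s|\le\delta+\kappa M.\tag{A.2}$$
Since the $p_k$ are monotone, consecutive dates in $[t/2,t]$ satisfy
$$|y_s-y_{s-1}|\le2p_1M+2(\delta+\kappa M)\le4(\delta+\kappa M).\tag{A.3}$$

Put $\ell=\lfloor\kappa t\rfloor$ and $\theta_m=\sum_{k\le m}p_k$. For integers $s\le t$ and $0\le m\le\ell$, define
$$g(s)=\delta+\kappa M+M\,\frac{t-s}t,\qquad \omega(m)=\sup_{s\le t,\ 0\le h\le m}\frac{|x_s-x_{s-h}|}{g(s)} .$$
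Each $\omega(m)$ is finite, and $\omega(0)=0$. Also, $g(s-k)\le2g(s)$ for $0\le k\le\ell$.

*Step 2: From one time scale to the next.* We claim that for $0\le m\le m'\le\ell$,
$$\omega(m')\le\Lambda\big[3\omega(m)+2(\theta_{m'}-\theta_m)\omega(m')+8\big].\tag{A.4}$$
If $s-\ell<t/2$, then $g(s)\ge M/4$, so the ratios at $s$ in the definition of $\omega(m')$ are at most $8$.

Now let $s-\ell\ge t/2$, $0\le h\le m'$, and $s'=s-h$. By (A.2),
$$\begin{aligned}y_s-y_{s'}-\theta_m(x_s-x_{s'})={}&\sum_{k\le m}p_k\big[(x_{s-k}-x_s)-(x_{s'-k}-x_{s'})\big]\\&+\sum_{m<k\le m'}p_k(x_{s-k}-x_{s'-k})\\&+\sum_{k>m'}p_k(x_{s-k}-x_{s'-k})+(f_s-f_{s'}).\end{aligned}$$
The first sum has norm at most $3\omega(m)g(s)$. The second has norm at most $2(\theta_{m'}-\theta_m)\omega(m')g(s)$. The third equals
$$\sum_{k=m'+1}^{m'+h}p_kx_{s-k}-\sum_{k>m'}(p_k-p_{k+h})x_{s'-k},$$
so its norm is at most $2hp_{m'+1}M\le2\kappa M\le2g(s)$. Finally, $|f_s-f_{s'}|\le2g(s)$. The left side therefore has norm at most
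$$b:=\big[3\omega(m)+2(\theta_{m'}-\theta_m)\omega(m')+4\big]g(s).$$

If $|y_s-y_{s-h}|\le r$ for all $h\le m'$, then (A.1) bounds each of these distances by $b/c$. Otherwise, let $h$ be the first lag at which the distance exceeds $r$. Applying (A.1) at lag $h-1$, and then (A.3), gives $r<b/c+4g(s)$. In that case every distance is at most
$$2\bar M\le(2\bar M/r)(b/c+4g(s)).$$
In both cases, $|x_s-x_{s-h}|\le\Lambda(b+4g(s))$ for all $h\le m'$. This proves (A.4).

*Step 3: Crossing all the scales.* If $\theta_{m'}-\theta_m\le1/(4\Lambda)$, then (A.4) gives
$$\omega(m')\le2\Lambda(3\omega(m)+8).$$
Start at $m=0$, and repeatedly pass to the largest $m'\le\ell$ with $\theta_{m'}-\theta_m\le1/(4\Lambda)$. Every $p_k$ is at most $1/(8\Lambda)$, so each move that does not end at $\ell$ raises $\theta_m$ by at least $1/(8\Lambda)$. We reach $\ell$ in at most $8\Lambda+1$ moves. Hence $\omega(\ell)\le\Omega$ for a constant $\Omega$ that depends only on $\Lambda$, and in particular not on $\kappa$.

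*Step 4: Conclusion.* Since $\ell+1>\kappa t$ and $p_k\le\kappa/k$, we have $\sum_{k>\ell}p_k\le\kappa(1+\log(1/\kappa))$. Write (A.2) at $s=t$ as
$$y_t-x_t=\sum_kp_k(x_{t-k}-x_t)-\Big(1-\sum_kp_k\Big)x_t+f_t,$$
and split the first sum at $\ell$. This gives
$$|y_t-x_t|\le(\Omega+1)(\delta+\kappa M)+\kappa\big(3+2\log(1/\kappa)\big)M .$$
Take $K_0=\Omega+1$, and take $\kappa$ so small that the coefficient of $M$ is at most $\eta$. ∎

*Proof of Lemma 4.3.* Translate so that $y_*=0$. Choose $\rho$ so small that the closed ball $Z$ of radius $2\rho$ has no self-reinforcing point and, for some $L\ge1$ and $c>0$,
$$|\Phi(y)|\le L|y|,\qquad|y-\Phi(y)|\ge c|y|\qquad(y\in Z).$$
Apply Lemma 4.2 with $\bar M=2L\rho$ and $\eta=c/(2L)$ to obtain $K_0$ and $\kappa<1/2$. Set
$$d_0=1-\kappa,\qquad K_1=2K_0/c,\qquad\delta_0=\rho\min\{1/4,1/K_1\}.$$
For $d>d_0$, (2.3) gives a date $T_0$ such that $\kappa_t\le\kappa$ and $W_t\ge4L$ for all $t\ge T_0$.

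Redefine $y_s=f_s=0$ for $s<T$, so that $y_s=\sum_{q=1}^{s-1}\lambda_{s,q}\Phi(y_q)+f_s$ at every date. Suppose that $t\ge T_0$, that $0<m\le2\rho$, and that $|y_s|\le m$ for all $s\le t$. Lemma 4.2, with $\bar y=0$ and $M=Lm$, yields
$$|y_t|\le\frac m2+\frac{K_1}2\max_{t/2\le s\le t}|f_s| .\tag{A.5}$$

(a) Let $T\ge T_0$, and suppose that $t$ is the first date with $|y_t|>\rho$. Then $t>T$, since $|y_T|=|f_T|\le\delta_0$. By (2.3),
$$|y_t-y_{t-1}|\le2\delta_0+2L\rho/W_t\le\rho .$$
So $|y_t|\le2\rho$, and (A.5) applies with $m=|y_t|$. It gives $|y_t|\le K_1\delta_0\le\rho$, a contradiction.

(b) Take any $m$ with $\limsup|y_t|<m\le2\rho$. Increasing $T$ changes $f_t$ by a term that tends to zero, so we may assume that $|y_s|\le m$ for all $s\ge T$. Then (A.5) gives
$$\limsup|y_t|\le\frac m2+\frac{K_1}2\limsup|f_t| .$$
Let $m$ decrease to $\limsup|y_t|$. ∎
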